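\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cm}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Infinity norm bounds for the inverse of Nekrasov matrices\\ beyond the comparison matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard upper bounds for $\nm{A^{-1}}$, where $A$ is a Nekrasov matrix, use only the moduli of the entries, and they can be too large by an arbitrary factor. We give a deterministic upper bound that exceeds the exact norm by a factor $O(\log n)$ if $A$ is diagonally dominant, and by a factor $O(\zeta\log n)$ for every complex Nekrasov matrix. Here $\zeta=\max_i z_i(A)$ depends only on the lower triangle. In exact arithmetic the bound costs $n^2\log^{O(1)}(n/\gamma)$ operations, where $\gamma$ is the relative Nekrasov gap. A randomized bound, about $\eps^{-2}$ times as expensive, is with high probability valid and within a factor $1+\eps$ of the exact norm.
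\end{abstract}

\section{Introduction}

We begin with notation. The identity matrix is $I$, the vector of ones is $e$, and $N=\{1,\dots,n\}$ with $n\ge2$. Moduli and inequalities are taken entrywise, while $\preceq$ is the semidefinite order. For a vector $a\ge0$ we put $\|x\|_a^2=\sum_ia_i|x_i|^2$. A matrix $A=[a_{ij}]\in\mathbb C^{n,n}$ with nonzero diagonal is written as $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and strictly upper triangular. Its comparison matrix is $\cm A=|D|-|L|-|U|$. For $i\in N$ let $r_i(A)=\sum_{j\ne i}|a_{ij}|$ and
\[
h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 .
\]
We abbreviate
\[
\gamma=1-\max_{i\in N}\frac{h_i(A)}{|a_{ii}|},\qquad \zeta=\max_{i\in N}z_i(A).
\]

\begin{definition}
The matrix $A$ is strictly diagonally dominant (SDD) if $|a_{ii}|>r_i(A)$ for all $i\in N$. It is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$, that is, if $\gamma>0$.
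\end{definition}

SDD matrices are Nekrasov matrices, and these are nonsingular $H$-matrices. In particular $|A^{-1}|\le\cm A^{-1}$, see \cite{BP}. In the next theorem, the two bounds on the right are due to Cvetkovi\'c, Dai, Doroslova\v cki and Li \cite{CDDL}, and the one in the middle to Kolotilina \cite{K14}.

\begin{theorem}\label{old}
For every Nekrasov matrix $A$,
\begin{equation}\label{oldeq}
\nm{A^{-1}}\le\max_{i\in N}\frac{z_i(A)}{|a_{ii}|-h_i(A)}\le
\min\Big\{\frac1\gamma\max_{i\in N}\frac{z_i(A)}{|a_{ii}|},\ \frac{\zeta}{\min_{i\in N}(|a_{ii}|-h_i(A))}\Big\}.
\end{equation}
\end{theorem}

Later refinements introduce a parameter \cite{LPGL}, use scaling matrices \cite{OP}, or pass to wider classes \cite{K19}. Such bounds are useful because they are much cheaper than inversion: (\ref{oldeq}) takes $O(n^2)$ operations. But they all take the same value on $A$ and on $\cm A$, so none of them can be smaller than $\nm{\cm A^{-1}}$. The ratio $\nm{\cm A^{-1}}/\nm{A^{-1}}$ is unbounded on SDD matrices of order $3$, and also on Nekrasov matrices with $n=\zeta=3$ (Section 3). No refinement based on moduli can remove this loss.

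Fast linear solvers offer another approach. Systems with $M$-matrices or real diagonally dominant matrices can be solved in nearly linear time by randomized methods \cite{AJSS,C18}, and directed Laplacian systems in almost linear time deterministically \cite{KMP}, with polylogarithmic dependence on condition numbers. Complex Hermitian diagonally dominant systems are treated in \cite{KLPSS}. One solve gives $\nm{\cm A^{-1}}=\nm{\cm A^{-1}e}$. For $A$ itself, however, the extremal right-hand side is unknown, and a few solves guarantee only a lower bound.

Our aim is an upper bound that is always valid, has nearly quadratic cost, and is provably close to $\nm{A^{-1}}$ itself. The factor by which it can overestimate will not depend on the gaps $|a_{ii}|-h_i(A)$.

\section{New estimations}

By an operation we mean an exact arithmetic operation, a comparison or a square root. All implied constants are absolute. Put
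\[
T=(D-L)^{-1}U,\qquad Y=\diag\Big(\frac{z_i(A)}{|a_{ii}|}\Big),\qquad
\nu(A)=\nm{(I-T)^{-1}Y},\qquad c_n=2^{12}\log_2(16n).
\]
The Gauss--Seidel matrix $T$ keeps the arguments of the entries of $A$. It is never formed.

\begin{theorem}\label{main}
Let $A\in\mathbb C^{n,n}$ be a Nekrasov matrix and $0<\eps<1$. A deterministic procedure with $n^2\log^{O(1)}(n/(\gamma\eps))$ operations gives a number $\beta(A)$ such that
\begin{equation}\label{new}
\nm{A^{-1}}\le\beta(A)\le\min\Big\{\max_{i\in N}\frac{z_i(A)}{|a_{ii}|-h_i(A)},\ (1+\eps)\nm{\cm A^{-1}},\ c_n\,\nu(A)\Big\}
\end{equation}
and
\begin{equation}\label{ratio}
\beta(A)\le c_n(2\zeta-1)\nm{A^{-1}} .
\end{equation}
If in addition $|a_{ii}|\ge r_i(A)$ for all $i\in N$, in particular if $A$ is SDD, then
\begin{equation}\label{ratioDD}
\beta(A)\le c_n\nm{A^{-1}} .
\end{equation}
\end{theorem}

The main point is the last term of (\ref{new}), together with (\ref{ratio}) and (\ref{ratioDD}). The middle term is what a fast solver provides. If a small probability of failure is accepted, both $\zeta$ and $c_n$ disappear.

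\begin{theorem}\label{rand}
Let $A\in\mathbb C^{n,n}$ be a Nekrasov matrix and $0<\eps,\delta<1$. Using independent Gaussian samples and $n^2\eps^{-2}\log^{O(1)}(n/(\gamma\eps\delta))$ operations, one obtains a number $\beta'(A)$ such that, with probability at least $1-\delta$,
\[
\nm{A^{-1}}\le\beta'(A)\le(1+\eps)\nm{A^{-1}} .
\]
\end{theorem}

We will express $\nu(A)$ through the inverse of a diagonally dominant matrix of order at most $2n$. For such a matrix, Lemmas \ref{rankone}--\ref{weights} construct a weighted Euclidean norm. Lemma \ref{compare} shows that passing to this norm loses only a logarithm, and Lemmas \ref{sing} and \ref{square} evaluate the norm of the inverse in it. All procedures in the lemmas are deterministic.

We start by replacing a rank-one matrix with a sparse one. The use of expanders for this purpose comes from \cite{RV,KLPSS}, see also \cite{KMP}.

\begin{lm}\label{rankone}
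Let $a,b\in\mathbb R^m$ be nonnegative and $0<\eps\le1/2$. In $m\eps^{-O(1)}$ operations one can list the nonzero entries of a matrix $K\ge0$ that has the same row and column sums as $ab^T$ and satisfies
\[
|x^*(K-ab^T)y|\le\eps\,(\|a\|_1\|b\|_1)^{1/2}\,\|x-\xi e\|_a\,\|y-\xi' e\|_b
\]
for all $x,y\in\mathbb C^m$ and $\xi,\xi'\in\mathbb C$.
\end{lm}

\begin{proof}
We may assume $\|a\|_1=\|b\|_1=1$. Take a perfect square $q\in[m,4m]$. The alias method \cite{Vose} writes $a=q^{-1}\sum_{s=1}^qa^{(s)}$ in $O(q)$ operations, where each $a^{(s)}$ is a probability vector with at most two nonzero entries. Write $b$ in the same way.

The Margulis--Gabber--Galil graph is an explicit $8$-regular graph on $q$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$, see \cite[Section 8]{HLW}. A suitable power $W$ of its normalized adjacency matrix is therefore doubly stochastic, has $\eps^{-O(1)}$ nonzero entries per row, and satisfies $\|W-ee^T/q\|_2\le\eps$. Put $K=q^{-1}\sum_{s,t}w_{st}a^{(s)}(b^{(t)})^T$. Its row and column sums are as required, so it suffices to treat $\xi=\xi'=0$. With $\hat x_s=(a^{(s)})^Tx$ and $\hat y_t=(b^{(t)})^Ty$ we have
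\[
x^*(K-ab^T)y=q^{-1}\hat x^*(W-ee^T/q)\hat y .
\]
By convexity, $\|\hat x\|_2^2\le q\|x\|_a^2$ and $\|\hat y\|_2^2\le q\|y\|_b^2$.
\end{proof}

Call $S$ \emph{doubly dominant} if $S$ and $S^*$ are SDD. For such a matrix put
\[
\Omega_S=\diag(|s_{ii}|/s_{ii}),\qquad \En_S(y)=\re y^*\Omega_SSy,\qquad \bar r_i(S)=\tfrac12\big(r_i(S)+r_i(S^*)\big).
\]
Then
\begin{equation}\label{energy}
\sum_i\big(|s_{ii}|-\bar r_i(S)\big)|y_i|^2\le\En_S(y)\le2\sum_i|s_{ii}||y_i|^2,\qquad \En_{S^*}(x)=\En_S(\Omega_Sx).
\end{equation}
The next two lemmas follow the scheme of approximate elimination in phases from \cite{C18}. We need it for complex entries and without randomness, so we give full proofs. Matrices on a subset of the indices are padded with zeros, and vectors are restricted when necessary.

\begin{lm}\label{phase}
Let $S$ be doubly dominant of order $m$ and $0<\eps\le1/2$. In $m^2\eps^{-O(1)}$ operations one can find an ordered set $F$ of at least $m/64$ indices and the terms on the right of a decomposition
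\[
S+E=\sum_{v\in F}d_vl_vu_v^*+S' .
\]
Here $S'$ is doubly dominant on the indices outside $F$. The vectors $l_v,u_v$ equal $1$ at $v$ and vanish at the earlier indices of $F$, and $\|u_v\|_1\le2$. Moreover:
\begin{enumerate}
\item[(i)] $|x^*Ey|\le\eps\,\En_{S^*}(x)^{1/2}\En_S(y)^{1/2}$ for all $x,y$;
\item[(ii)] $\sum_v|d_v||l_v^*x|^2\le64\,\En_{S^*}(x)$ and $\sum_v|d_v||u_v^*y|^2\le64\,\En_S(y)$ for all $x,y$;
\item[(iii)] $\re(\Omega_SS')_{ii}\ge\bar r_i(S')$ for $i\notin F$;
\item[(iv)] the interval with endpoints $|s_{ii}|\pm r_i(S)$ contains $|d_i|$ if $i\in F$, and contains $|s'_{ii}|\pm r_i(S')$ if $i\notin F$.
\end{enumerate}
\end{lm}

\begin{proof}
We may assume $s_{ii}>0$. Indeed, a decomposition of $\Omega_SS$ can be multiplied by $\Omega_S^*$, with a unimodular factor moved from $l_v$ to $d_v$, and the identity in (\ref{energy}) carries over the estimates.

\emph{Choice of $F$.} Put $t_{ij}=(|s_{ij}|+|s_{ji}|)/s_{ii}$ for $i\ne j$, so that $\sum t_{ij}\le2m$. Colour the indices one at a time with $32$ colours, giving $i$ the colour that minimizes the sum of $t_{ij}+t_{ji}$ over the earlier $j$ of that colour. The $t_{ij}$ with $i,j$ of equal colour then sum to at most $m/16$. Hence, for at least $m/2$ indices $i$, the sum of $t_{ij}$ over the $j$ of the same colour is at most $1/8$. Let $F$ be the largest set of such indices having one colour.

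\emph{Elimination.} Add an index $0\notin F$, at which all vectors $x,y$ vanish. We store the current matrix as $\diag(s_{ii})-[w_{ij}\theta_{ij}]_{i,j\ne0}$, where $w_{ij}\ge0$, $|\theta_{ij}|\le1$, and $s_{ii}$ keeps its initial value. Initially, for distinct $i,j\ne0$,
\[
w_{ij}=|s_{ij}|,\qquad w_{ii}=w_{00}=0,\qquad w_{i0}=s_{ii}-r_i(S),\qquad w_{0i}=s_{ii}-r_i(S^*),
\]
and $\theta_{i0}=\theta_{0i}=0$. With sums taken over the indices still present, we maintain
\begin{equation}\label{inv}
\sum_jw_{ij}=\sum_jw_{ji}=s_{ii}\quad(i\ne0),\qquad
\sum_{j\in F}w_{ij},\ \sum_{j\in F}w_{ji}\le\frac{s_{ii}}8\quad(i\in F).
\end{equation}
To eliminate $v\in F$, let $d_v$, $d_vl_v$ and $d_vu_v^*$ be the current diagonal entry, column and row at $v$. Put $\rho=s_{vv}-w_{vv}$ and $t=\rho/d_v$, and note that $|d_v|\ge\rho\ge\frac78s_{vv}$. Split each of the vectors $(w_{iv})_{i\ne v}$ and $(w_{vj})_{j\ne v}$ into its parts inside and outside $F$. Apply Lemma \ref{rankone} with accuracy $\eps/54$ to the four products, and let $[k_{ij}]$ be the sum of the results divided by $\rho$. Delete $v$, add $k_{ij}$ to $w_{ij}$, and add $k_{ij}\theta_{iv}t\theta_{vj}$ to $w_{ij}\theta_{ij}$. This step costs $m\eps^{-O(1)}$ operations and contributes to $E$ the matrix
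\[
E_v=\big[(w_{iv}w_{vj}/\rho-k_{ij})\,\theta_{iv}t\theta_{vj}\big]_{i,j\ne v}.
\]
Row $i$ of $[k_{ij}]$ sums to $w_{iv}$, and at most $1/8$ of this sum lies in $F$. The same holds for column $j$ and $w_{vj}$. Thus (\ref{inv}) persists. It follows that every current matrix $\hat S$ satisfies
\[
\re\hat s_{ii}-r_i(\hat S)\ge w_{i0},\qquad \re\hat s_{ii}-r_i(\hat S^*)\ge w_{0i},\qquad |\hat s_{ii}|+r_i(\hat S)\le2s_{ii}-w_{i0}.
\]
Since $w_{i0}$ and $w_{0i}$ never decrease, this proves everything except (i) and (ii).

\emph{A potential.} For $|\theta|\le1$ let $\phi_\theta(a,b)=|a|^2+|b|^2-2\re(\theta\bar ab)$. This number is at least $|a-\theta b|^2$ and at least $|\bar\theta a-b|^2$. It equals the mean of $|a-\omega b|^2$ for any unimodular random $\omega$ with mean $\theta$. Taking three independent such variables gives
\begin{equation}\label{tri}
\phi_{\theta t\theta'}(a,c)\le3\big(\phi_\theta(a,b)+\phi_t(b,b)+\phi_{\theta'}(b,c)\big).
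\end{equation}
Fix $y$ and write $\phi_{ij}=\phi_{\theta_{ij}}(y_i,y_j)$. Let $\psi_v(y)$ be the sum of $w_{ij}\phi_{ij}$ over the pairs $(i,j)$ containing $v$, at the moment when $v$ is eliminated. Let $\pi_i=9$ on $F$ and $\pi_i=1$ elsewhere, and consider $\Psi=\sum\pi_i\pi_jw_{ij}\phi_{ij}\ge0$. Initially $\sum w_{ij}\phi_{ij}=2\En_S(y)$, so $\Psi\le162\,\En_S(y)$.

Deleting $v$ lowers $\Psi$ by $9\Sigma+81w_{vv}\phi_{vv}$, where $\Sigma=\sum_{i\ne v}\pi_i(w_{iv}\phi_{iv}+w_{vi}\phi_{vi})$. The quantity $w_{ij}\phi_{ij}$ is real-linear in $(w_{ij},w_{ij}\theta_{ij})$, and the weighted mean of $\pi$ along any row or column of $[k_{ij}]$ is at most $2$. So by (\ref{tri}) the additions raise $\Psi$ by at most $6\Sigma+12\rho\,\phi_t(y_v,y_v)$. With $s=w_{vv}/s_{vv}\le1/8$ and $\theta=\theta_{vv}$ we have $t=(1-s)/(1-s\theta)$ and
\[
1-\re t=s\,\frac{1-(1+s)\re\theta+s|\theta|^2}{|1-s\theta|^2}\le\frac{s(1+s)}{(1-s)^2}(1-\re\theta).
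\]
Hence $\rho\,\phi_t(y_v,y_v)\le2w_{vv}\phi_{vv}$. Altogether $\Psi$ drops by at least $3\psi_v(y)$, and so
\begin{equation}\label{stars}
\sum_{v\in F}\psi_v(y)\le54\,\En_S(y).
\end{equation}

Apply Lemma \ref{rankone} to the vectors $(\bar\theta_{iv}x_i)_i$ and $(\theta_{vj}y_j)_j$ with $\xi=x_v$ and $\xi'=y_v$, and sum over the four blocks by the Cauchy--Schwarz inequality. This gives $|x^*E_vy|\le\frac\eps{54}(\psi_v(x)\psi_v(y))^{1/2}$, and (i) follows from (\ref{stars}). Finally, $d_vu_v^*y=\sum_jw_{vj}(y_v-\theta_{vj}y_j)$, so
\[
|d_v||u_v^*y|^2\le s_{vv}\psi_v(y)/|d_v|\le\tfrac87\psi_v(y).
\]
The same argument applies to $l_v$, and (\ref{stars}) gives (ii).
\end{proof}

We say that $\tilde x$ solves $Cx=b$ \emph{with accuracy} $\eta\in(0,1)$ if $\nm{\tilde x-x}\le\eta\nm x$.

\begin{lm}\label{solve}
Let $C$ be doubly dominant of order $m\ge2$, and let $\chi=\nm C/\min_i(|c_{ii}|-r_i(C))$. A system $Cx=b$ can be solved with accuracy $\eta$ in $m^2\log^{O(1)}(m\chi/\eta)$ operations.
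\end{lm}

\begin{proof}
Put $\ell=\lceil64\ln m\rceil+1$ and $\eps=2^{-13}\ell^{-5}$. Apply Lemma \ref{phase} repeatedly, with $S_0=C$ and $S_{p+1}=S_p'$. After at most $\ell$ phases no index remains, and
\[
\tilde C:=\sum_vd_vl_vu_v^*=C+\sum_pE^{(p)},
\]
where $E^{(p)}$ is the error of phase $p$. In the order of elimination this is a triangular factorization of $\tilde C$. Define norms by $[y]^2=\sum_v|d_v||u_v^*y|^2$ and $[x]_*^2=\sum_v|d_v||l_v^*x|^2$. We claim that, for all $p$,
\begin{equation}\label{claim}
\En_{S_p}(y)^{1/2}\le64\ell^2[y],\qquad \En_{S_p^*}(x)^{1/2}\le64\ell^2[x]_* .
\end{equation}

Let $[y]=1$, $M=\max_p\En_{S_p}(y)^{1/2}$ and $\kappa=8+\eps M$. By (i) and (ii),
\begin{equation}\label{step}
|x^*(S_p-S_{p+1})y|\le\kappa\,\En_{S_p^*}(x)^{1/2}\quad\text{for all }x.
\end{equation}
Let $\Delta_p$ be the vector of moduli of the diagonal of $S_p$. By (iv), $\Delta_q\le2\Delta_p$ for $q\ge p$. Summing (\ref{step}) over these $q$ and using (\ref{energy}), we get $|x^*S_py|\le2\ell\kappa\|x\|_{\Delta_p}$ for all $x$ and $p$.

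Now take $x=\Omega_{S_p}^*y$ and $x'=\Omega_{S_{p+1}}^*y$. By (iii) and (\ref{energy}),
\[
\|x-x'\|_{\Delta_{p+1}}^2=2\sum_i\big(|(S_{p+1})_{ii}|-\re(\Omega_{S_p}S_{p+1})_{ii}\big)|y_i|^2\le2M^2 .
\]
Since $\En_{S_p^*}(x)=\En_{S_p}(y)\le M^2$, it follows that
\begin{align*}
\En_{S_p}(y)-\En_{S_{p+1}}(y)&=\re x^*(S_p-S_{p+1})y+\re(x-x')^*S_{p+1}y\\
&\le\kappa M+2\sqrt2\,\ell\kappa M\le4\ell\kappa M .
\end{align*}
Summation gives $M^2\le4\ell^2(8+\eps M)M$, so $M\le64\ell^2$. Properties (i)--(iii) and the vectors $\Delta_p$ are unchanged when all matrices are replaced by their adjoints. This proves both halves of (\ref{claim}).

By (i) and (\ref{claim}), $|x^*(\tilde C-C)y|\le\frac12[x]_*[y]$. As $[y]=\max_{x\ne0}|x^*\tilde Cy|/[x]_*$, we obtain $[(I-\tilde C^{-1}C)y]\le\frac12[y]$. Thus the iteration $x\mapsto x+\tilde C^{-1}(b-Cx)$ halves the error in the norm $[\,\cdot\,]$, at a cost of $O(m^2)$ per step. From $\|u_v\|_1\le2$ we get $|u_v^*y|\le2\nm y$ and, by back substitution, $\nm y\le\sum_v|u_v^*y|$. By (iv), $\max|d_v|\le\chi\min|d_v|$. Hence $\lceil\log_2(2m\sqrt\chi/\eta)\rceil$ steps from $x=0$ suffice.
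\end{proof}

In Lemmas \ref{weights}--\ref{square}, $B$ is a complex matrix of order $m\ge2$ with
\begin{equation}\label{Bdef}
0<b_{ii}\le1,\qquad b_{ii}\ge r_i(B)\qquad\text{for all }i,
\end{equation}
and $B_\sigma=B+\sigma I$. We make $B_\sigma$ doubly dominant by a row scaling, halving the shift repeatedly as in \cite{AJSS}.

\begin{lm}\label{weights}
Let $0<\sigma\le1$. In $m^2\log^{O(1)}(m/\sigma)$ operations one can find a vector $g>0$ with
\begin{equation}\label{g}
e\le\cm{B_\sigma}^Tg\le3e,\qquad\text{and hence}\qquad e^Tg\le3m/\sigma .
\end{equation}
A system with matrix $B_\sigma$ can be solved with accuracy $\eta$ in $m^2\log^{O(1)}(m/(\sigma\eta))$ operations.
\end{lm}

\begin{proof}
Suppose that $e\le\cm{B_s}^Tg\le3e$ for some $s>0$. Then $g>0$ because $\cm{B_s}^{-1}\ge0$. Further, $g_i\ge1/(1+s)$ and $s\,e^Tg\le g^T\cm{B_s}e\le3m$. With $G=\diag(g)$, the matrices $GB_s$ and $\cm{B_s}^TG$ are therefore doubly dominant, with $\chi\le(m+1/s)^{O(1)}$. So Lemma \ref{solve} solves systems with $B_s$ and with $\cm{B_s}^T$.

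For $s\ge2m$ the vector $g=2e/s$ is suitable. To pass from $s$ to $s/2$, note that the solution $g'$ of $\cm{B_{s/2}}^Tg'=2e$ has $\|g'\|_1\le4m/s$ and is the fixed point of
\[
u\mapsto(\cm{B_s}^T)^{-1}(2e+su/2).
\]
This map contracts the $1$-norm by the factor $1/2$. Carry out $O(\log(m+1/s))$ iterations from $u=0$, each with accuracy $(m+1/s)^{-O(1)}$. The result is within $1/(2+s)$ of $g'$ in the $1$-norm, so the entries of its residual have modulus at most $1$. It is thus suitable for $s/2$. Start from $s=2^j\sigma\in[2m,4m)$ and halve $j$ times.
\end{proof}

Fix $\sigma\in(0,1]$ and $g$ as in (\ref{g}), and put $G=\diag(g)$. We write $\|\cdot\|_g$ also for the induced matrix norm. Call a complex matrix $X$ \emph{$g$-substochastic} if $|X|e\le e$ and $g^T|X|\le g^T$. For such a matrix, $|(Xy)_i|^2\le\nm X\sum_j|x_{ij}||y_j|^2$ gives
\begin{equation}\label{schur}
\|X\|_g^2\le\nm X\le1 .
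\end{equation}
The following comparison is in the spirit of the relations between the singular value gap and mixing times of Markov chains \cite{Ch}. The choice (\ref{g}) makes the loss depend on $m$ alone.

\begin{lm}\label{compare}
Let $B$ be nonsingular, $\Gamma=\|B_\sigma^{-1}\|_g$ and $k=32\log_2(8m)$. Then $\Gamma\le16\nm{B^{-1}}$. If $k\sigma\Gamma\le1$, then $\nm{B^{-1}}\le1/\sigma$.
\end{lm}

\begin{proof}
For $\lambda>0$ let $R=\lambda B_{\sigma+\lambda}^{-1}$. Since $|R|\le\lambda\cm{B_{\sigma+\lambda}}^{-1}$, the matrix $R$ is $g$-substochastic. We have
\[
R=\lambda B_\sigma^{-1}(I-R),\qquad\text{and}\qquad \lambda B_\sigma^{-1}=\sum_{j\ge1}R^j\quad\text{if }\|R\|_g<1 .
\]
Take first $\lambda=1/(8\nm{B_\sigma^{-1}})$. Then $\nm R\le1/4$, so $\|R\|_g\le1/2$ by (\ref{schur}), and $\Gamma\le1/\lambda$. Also $B_\sigma^{-1}=B^{-1}(I-\sigma B_\sigma^{-1})$ and $\nm{\sigma B_\sigma^{-1}}\le1$, so $\nm{B_\sigma^{-1}}\le2\nm{B^{-1}}$. This proves the first assertion.

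For the second, take $\lambda=k\sigma/4$, so that $\|R\|_g\le2\lambda\Gamma\le1/2$. Every row of $|R|$ is at most $\lambda e^T\cm{B_\sigma}^{-1}\le\lambda g^T$. Hence, for $j\ge0$,
\[
\nm{R^{j+1}y}\le\lambda(e^Tg)^{1/2}\|R^jy\|_g\le\lambda(e^Tg)2^{-j}\nm y\le km2^{-j}\nm y .
\]
Using also $\nm R\le1$ and $k\ge128$, we find
\[
\lambda\nm{B_\sigma^{-1}}\le\sum_{j\ge0}\min\{1,km2^{-j}\}\le\log_2(8km)\le k/8 .
\]
Thus $\nm{\sigma B_\sigma^{-1}}\le1/2$, and $\sigma B^{-1}=\sum_{j\ge1}(\sigma B_\sigma^{-1})^j$ has norm at most $1$.
\end{proof}

It remains to evaluate $\Gamma$ without random test vectors. We first obtain a smallest singular value with a fixed absolute error. The matrix is made so sparse that all $m$ coordinate vectors can be tested. Signs are chosen by a matrix exponential potential as in \cite{WX,Z}; see \cite{LV} for related deterministic sparsification of dense graphs.

\begin{lm}\label{sing}
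If $X$ is $g$-substochastic, then $\min_{\|y\|_g=1}\|(I-X)y\|_g$ can be computed with absolute error at most $\eta=10^{-3}$ in $m^2\log^{O(1)}m$ operations.
\end{lm}

\begin{proof}
To each $x_{ij}\ne0$ attach the vector $b\in\mathbb C^{2m}$ whose only nonzero entries are $b_i=(g_i|x_{ij}|)^{1/2}$ and $b_{m+j}=b_i\bar x_{ij}/|x_{ij}|$. For any list of vectors let $H=\sum bb^*$, and let $H_d$ be the diagonal part of $H$. For the initial list, the upper right block of $H$ is $GX$, and $H_d\preceq G\oplus G$. Put
\[
J=\lceil2\log_{8/7}m\rceil,\qquad \eps=\frac\eta{4J},\qquad \lambda=\Big\lceil\frac{2\ln(6m)}\eps\Big\rceil,\qquad K=\Big\lceil\frac{4\lambda}\eps\Big\rceil .
\]

\emph{Thinning a batch.} Consider a batch of $4Kq$ vectors, each with two nonzero entries, which together use at most $q$ coordinates. Discard the unused coordinates and put $a=H_d^{-1/2}b$, where $H_d$ belongs to the batch. Then $\sum\|a\|_2^2\le q$ and $\sum aa^*\preceq2I$. Keep unchanged the vectors with $\|a\|_2^2>1/K$. There are at most $Kq$ of them.

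To the others we assign signs $s_a=\pm1$ one at a time. Let $Q_a=\lambda aa^*$ and $\Phi_\pm=\sum(\pm s_aQ_a-Q_a^2)$, summed over the vectors already signed. Note that $\|Q_a\|_2\le1/4$ and that $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. The Golden--Thompson inequality states that $\tr\exp(V+W)\le\tr(\exp V\exp W)$ for Hermitian $V,W$. It shows that signing the next vector $a$ raises $\tr\exp\Phi_++\tr\exp\Phi_-$ by at most
\[
s_a\,\lambda\,a^*(\exp\Phi_+-\exp\Phi_-)a .
\]
The matrices $\Phi_\pm$ have $O(Kq)$ nonzero entries and norm at most $3\lambda$. A Taylor polynomial therefore gives the coefficient of $s_a$, with error at most $1/(4Kq)$, in $Kq\log^{O(1)}m$ operations. Choose $s_a$ opposite in sign to the computed value.

At the end the sum of the two traces is at most $4m+1\le6m$, so $\Phi_\pm\preceq\frac12\lambda\eps I$. Also $\sum Q_a^2\preceq(2\lambda^2/K)I\preceq\frac12\lambda\eps I$. Hence $\|\sum s_aaa^*\|_2\le\eps$. Reverse all signs if necessary, so that at least half are negative, and replace each signed $b$ by $(1+s_a)^{1/2}b$. At most $3Kq$ nonzero vectors remain, and the change in $H$ lies between $-\eps H_d$ and $\eps H_d$. The cost is $(Kq)^2\log^{O(1)}m$.

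\emph{Thinning the list.} Suppose that the list has $M\ge64Km$ vectors; always $M\le m^2$. Divide the coordinates into $p=\lfloor M/(64Km)\rfloor$ groups of size at most $\lceil2m/p\rceil$, and put $q=2\lceil2m/p\rceil\le8m/p$. Sort the vectors by the pair of groups they use, and cut each class into batches of $4Kq$. At most $4Kqp^2\le M/2$ vectors are left over. Thinning all full batches thus leaves at most $7M/8$ vectors. Since $q=O(Km^2/M)$, this round costs
\[
MKq\log^{O(1)}m=m^2\log^{O(1)}m .
\]
Summing over the batches, the change in $H$ lies between $\pm\eps H_d$, where $H_d$ now belongs to the whole list. In particular $H_d$ grows by at most a factor $1+\eps$.

After at most $J$ rounds fewer than $64Km$ vectors remain. The total change in $H$ lies between $\pm\frac\eta2(G\oplus G)$, because $(1+\eps)^J-1\le\eta/2$. Write the final upper right block as $GX'$. Then $X'$ has $m\log^{O(1)}m$ nonzero entries and $\|X'-X\|_g\le\eta/2$.

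\emph{The singular value.} Let $Z=G^{1/2}(I-X')G^{-1/2}$ and $W=9I-Z^*Z\succeq0$. We have
\[
\|W\|_2\le(\tr W^j)^{1/j}\le m^{1/j}\|W\|_2 .
\]
For a suitable power of two $j=O(\log m)$, the trace determines $9-\|W\|_2$ within $\eta^2/4$, and hence the smallest singular value of $Z$ within $\eta/2$. The trace is found by applying $W^j$, through the sparse factors $Z$ and $Z^*$, to each of the $m$ coordinate vectors.
\end{proof}

Repeated approximate squaring, a device from \cite{RV,C17}, turns this absolute error into a relative one.

\begin{lm}\label{square}
A number $t$ with $\|B_\sigma^{-1}\|_g\le t\le2\|B_\sigma^{-1}\|_g$ can be computed in $m^2\log^{O(1)}(m/\sigma)$ operations.
\end{lm}

\begin{proof}
Put $p_0=\lceil\log_{3/2}(4/\sigma)\rceil$ and $\eps=1/(20p_0)$. We use the inner product $(u,y)=u^*Gy$.

\emph{One step.} Let $X$ be $g$-substochastic with $\nm X<1$. Write $x_{ij}=|x_{ij}|\theta_{ij}$ with $|\theta_{ij}|=1$, and put $\mathcal H(y)=\re(y,(I-X)y)$. Expanding the squares gives
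\begin{equation}\label{dir}
\sum_{i,j}g_i|x_{ij}|\,|y_i-\theta_{ij}y_j|^2\le2\mathcal H(y).
\end{equation}
For each $v$ apply Lemma \ref{rankone}, with accuracy $\eps/2$, to $a_i=g_i|x_{iv}|$ and $b_j=|x_{vj}|$, and call the result $K^v$. Here $\|a\|_1\le g_v$ and $\|b\|_1\le1$. Define $Z$ by
\[
g_iZ_{ij}=\sum_vK^v_{ij}\theta_{iv}\theta_{vj}.
\]
This takes $m^2\eps^{-O(1)}$ operations. The row and column sums of the $K^v$ show that $Z$ is $g$-substochastic and $\nm Z\le\nm X$. Apply Lemma \ref{rankone} to $(\bar\theta_{iv}u_i)_i$ and $(\theta_{vj}y_j)_j$ with $\xi=u_v$ and $\xi'=y_v$, and sum over $v$. By the Cauchy--Schwarz inequality and (\ref{dir}),
\[
|(u,(Z-X^2)y)|\le\eps\,\mathcal H(u)^{1/2}\mathcal H(y)^{1/2}.
\]
Let $X^+=\frac12(X+Z)$, $\tilde C=I-X^+$ and $C=I-\frac12(X+X^2)$. The matrix $X^+$ satisfies the assumptions made on $X$. Since $Z$ and $X^2$ are contractions, both $\re(y,Cy)$ and $\re(y,\tilde Cy)$ are at least $\frac12\mathcal H(y)$. Therefore
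\[
|(u,(C-\tilde C)y)|\le\eps\,\big(\re(u,\tilde Cu)\big)^{1/2}\big(\re(y,Cy)\big)^{1/2}.
\]
For unit vectors $f,f'$, take $y=C^{-1}f$ and let $u$ be the image of $f'$ under the adjoint of $\tilde C^{-1}$. The inequality gives
\[
|(f',(\tilde C^{-1}-C^{-1})f)|\le\eps\,\|\tilde C^{-1}\|_g^{1/2}\|C^{-1}\|_g^{1/2}.
\]
So $r=\|\tilde C^{-1}\|_g/\|C^{-1}\|_g$ satisfies $|\ln r|\le|r^{1/2}-r^{-1/2}|\le\eps$. Moreover,
\[
(I-X)^{-1}=\tfrac12(2I+X)C^{-1},\qquad C^{-1}=\tfrac23\big((I-X)^{-1}+(2I+X)^{-1}\big).
\]

\emph{Iteration.} By (\ref{Bdef}) and (\ref{g}), the matrix $X_0=I-\frac12B_\sigma$ is $g$-substochastic with $\nm{X_0}\le1-\sigma/2$. Put $X_{p+1}=X_p^+$ and $\Gamma_p=\|(I-X_p)^{-1}\|_g$. Then $\Gamma_0=2\|B_\sigma^{-1}\|_g$, and $\Gamma_0\le4/\sigma$ by (\ref{schur}). The previous step shows that
\[
\tfrac23\exp(-\eps)\,\Gamma_p\le\Gamma_{p+1}\le\tfrac23\exp(\eps)\,(\Gamma_p+1).
\]
For $p\le p_0$ it follows that
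\begin{equation}\label{chain}
\Gamma_p/1.1-2\le(2/3)^p\,\Gamma_0\le1.1\,\Gamma_p .
\end{equation}
Lemma \ref{sing} gives numbers $s_p$ with $|s_p-1/\Gamma_p|\le10^{-3}$. Stop at the first $p$ with $s_p\ge1/40$. Since $\Gamma_{p_0}\le3.3$, this $p$ is at most $p_0$, and $0.96s_p\le1/\Gamma_p\le1.04s_p$.

If $p\ge1$, then $\Gamma_{p-1}\ge38$, so $\Gamma_p\ge23$, and (\ref{chain}) gives $(2/3)^p\Gamma_0\ge0.8\,\Gamma_p$. This inequality is trivial for $p=0$. In both cases $s_p(2/3)^p\Gamma_0$ lies in $[0.6,1.2]$, so $t=0.6\,(3/2)^p/s_p$ has the required property.
\end{proof}

We now combine these results in the form needed for Nekrasov matrices.

\begin{lm}\label{core}
Let $P\in\mathbb C^{m,m}$, $m\ge2$, have zero diagonal and $\nm P\le1$. Suppose that $I-|P|$ is nonsingular and that a number $\tau\ge\nm{(I-|P|)^{-1}}$ is given.
\begin{enumerate}
\item[(a)] For any nonzero diagonal $Q\ge0$, one can compute an upper bound for $\mu=\nm{(I-P)^{-1}Q}$ that is at most $2^{12}\log_2(8m)\,\mu$, in $m^2\log^{O(1)}(m\tau)$ operations.
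\item[(b)] A system with matrix $I-P$ can be solved with accuracy $\eta$ in $m^2\log^{O(1)}(m\tau/\eta)$ operations.
\end{enumerate}
\end{lm}

\begin{proof}
(a) Put $\alpha=\nm Q/(2\tau)$ and $B=\alpha(Q+\alpha I)^{-1}(I-P)$. Then $B$ satisfies (\ref{Bdef}), and $\frac12\le\nm{B^{-1}}\le\tau(2\tau+1)$. Since $\nm Q\le\nm{I-P}\,\mu\le2\mu$, we have
\[
\mu\le\alpha\nm{B^{-1}}\le\mu+\alpha\tau\le2\mu .
\]
For $\sigma=1,\frac12,\frac14,\dots$ compute $g$ by Lemma \ref{weights} and $t$ by Lemma \ref{square}. Stop when $k\sigma t\le1$, where $k=32\log_2(8m)$. At that point $\nm{B^{-1}}\le1/\sigma$ by Lemma \ref{compare}. The same lemma gives $t\le32\nm{B^{-1}}$ for every $\sigma$, so we stop with $1/\sigma\le64k\nm{B^{-1}}$. Return $\alpha/\sigma$.

(b) Take $B=I-P$ and $\sigma=\eta/(3\tau)$. Then $B^{-1}b-B_\sigma^{-1}b=\sigma B_\sigma^{-1}B^{-1}b$ and $\nm{B_\sigma^{-1}}\le\tau$. So it suffices to solve $B_\sigma x=b$ with accuracy $\eta/3$ by Lemma \ref{weights}.
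\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $A^{-1}=(I-T)^{-1}(D-L)^{-1}$ and, as in \cite{CDDL}, $(|D|-|L|)^{-1}e=Ye$. Hence $|A^{-1}|e\le|(I-T)^{-1}|Ye$. In the other direction, $(I-T)^{-1}Y=A^{-1}(D-L)Y$, and row $i$ of $|(D-L)Y|$ sums to $2z_i(A)-1$. Therefore
\begin{equation}\label{nu}
\nm{A^{-1}}\le\nu(A)\le(2\zeta-1)\nm{A^{-1}} .
\end{equation}

Next we bring $\nu(A)$ into the form of Lemma \ref{core}. Put $t_i=h_i(A)/|a_{ii}|\le1-\gamma$ and $N_+=\{i:t_i>0\}$. Given $f\in\mathbb C^n$, consider the following system in the unknowns $p_i$ $(i\in N_+)$ and $v_i$ $(i\in N)$, where $t_ip_i$ means $0$ for $i\notin N_+$:
\begin{equation}\label{lift}
p_i=-\frac1{a_{ii}t_i}\Big(\sum_{j<i}a_{ij}t_jp_j+\sum_{j>i}a_{ij}v_j\Big)\quad(i\in N_+),\qquad
v_i=t_ip_i+f_i\quad(i\in N).
\end{equation}
Write it as $(I-P)\binom pv=\binom0f$. The matrix $P$ has zero diagonal and order at most $2n$. By the definition of $h_i(A)$, the rows of $|P|$ in the first group sum to $1$. Those in the second group sum to at most $1-\gamma$.

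Let $w$ have the entry $(n+1)/\gamma+i$ in the position of $p_i$, and $(n+1)/\gamma$ in the position of each $v_i$. Then $w-|P|w\ge e$, so $\sum_{j\ge0}|P|^je\le w$. Thus Lemma \ref{core} applies with $\tau=3n/\gamma$.

The first group of (\ref{lift}) says that the vector $x=(t_ip_i)_{i\in N}$ satisfies $(D-L)x=Uv$ in the rows $i\in N_+$. In the other rows both sides vanish, because $h_i(A)=0$. So $x=Tv$ and $v=(I-T)^{-1}f$. Induction on $i$ gives $|p_i|\le\nm v$. Consequently,
\[
\nu(A)=\nm{(I-P)^{-1}Q}\qquad\text{for }Q=0\oplus Y .
\]
By Lemma \ref{core}(a) and (\ref{nu}) we obtain $\beta_1$ with $\nm{A^{-1}}\le\beta_1\le c_n\nu(A)$.

For $f=(D-L)^{-1}b$, which costs $O(n^2)$ operations, the solution of (\ref{lift}) has $v=A^{-1}b$. Since $|p_i|\le\nm v$, Lemma \ref{core}(b) shows that
\begin{equation}\label{Asolve}
Ax=b\ \text{ can be solved with accuracy $\eta$ in $n^2\log^{O(1)}(n/(\gamma\eta))$ operations.}
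\end{equation}
Apply this to the Nekrasov matrix $\cm A$, with $b=e$ and $\eta=\eps/4$. Then $\beta_2=\nm{\tilde x}/(1-\eta)$ lies between $\nm{\cm A^{-1}}$ and $(1+\eps)\nm{\cm A^{-1}}$.

Suppose finally that $|a_{ii}|\ge r_i(A)$ for all $i$. Take $P=I-D^{-1}A$ and $Q=|D|^{-1}$, so that $\nm P\le1$ and $\nm{(I-P)^{-1}Q}=\nm{A^{-1}}$. The matrix $I-|P|$ is a Nekrasov matrix with the same $\gamma$ and with $z_i(I-|P|)\le i$. By Theorem \ref{old} we may take $\tau=n/\gamma$. Lemma \ref{core}(a) then gives $\beta_3$ with $\nm{A^{-1}}\le\beta_3\le c_n\nm{A^{-1}}$.

Let $\beta(A)$ be the smallest of $\beta_1$, $\beta_2$, Kolotilina's bound in (\ref{oldeq}) and, when it is defined, $\beta_3$. Then (\ref{new}) and (\ref{ratioDD}) hold, and (\ref{ratio}) follows from (\ref{nu}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rand}]
We combine (\ref{Asolve}) with Indyk's median estimator for the $1$-norm \cite{Indyk}. Let $b$ have independent entries of the form $(\xi_1+\mathrm i\xi_2)/|\xi_3|$, with independent standard normal $\xi_j$. Each entry has a rotation invariant distribution and a standard Cauchy real part. Hence $\re(A^{-1}b)_i$ is distributed as $\rho_i$ times a standard Cauchy variable, where $\rho_i=(|A^{-1}|e)_i$.

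The modulus of a standard Cauchy variable has distribution function $\frac2\pi\arctan t$, with median $1$. Take an odd number $s=O(\eps^{-2}\log(n/\delta))$ of independent copies of $b$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the median of the $s$ numbers $|\re(A^{-1}b)_i|$ is within $\eps\rho_i/8$ of $\rho_i$ for every $i$.

An entry of $b$ exceeds $t$ in modulus with probability at most $2/t$. So with probability at least $1-\delta/2$ all copies satisfy $\nm b\le t:=4ns/\delta$. Solve the $s$ systems by (\ref{Asolve}) with accuracy $\eps/(8t)$. On the two events above, this changes each median by at most $\eps\nm{A^{-1}}/8$. The largest computed median is then within $\eps\nm{A^{-1}}/4$ of $\nm{A^{-1}}$. Dividing it by $1-\eps/4$ gives $\beta'(A)$.
\end{proof}

We do not prove that the factors in (\ref{ratio}) and (\ref{ratioDD}) are best possible. There is, however, a reason to expect some dependence on the lower triangle in a deterministic result. Every nonsingular lower triangular matrix is a Nekrasov matrix with $\gamma=1$. Demmel, Diament and Malajovich \cite{DDM} showed, under technical assumptions and in models of computation different from ours, that even a coarse estimate for the norm of a triangular inverse costs as much as testing whether a product of two matrices is zero.

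\section{Numerical examples}

We compare the guarantee of Theorem \ref{main} with the earlier bounds on two families:
\[
A_1=\begin{bmatrix}1&0&0\\-1&1&-w\\0&-1&1\end{bmatrix},\quad w=(1-\gamma)\exp(\mathrm i\varphi),\qquad\qquad
A_2=(n-2+s)I+ee^T,
\]
where $0<\gamma<1$, $n\ge3$ and $s>0$. All values below come from closed formulas.

The matrix $A_1$ is a Nekrasov matrix with gap $\gamma$ and $\zeta=3$, and it is not SDD. All three bounds in (\ref{oldeq}) equal $\nm{\cm{A_1}^{-1}}=3/\gamma$, so no bound based on moduli improves them. On the other hand,
\[
\nm{A_1^{-1}}=\frac3{|1-w|},\qquad \nu(A_1)=\max\Big\{\frac3{|1-w|},\ 2+\frac{3|w|}{|1-w|}\Big\}.
\]
For $\gamma=10^{-12}$ this gives the following table.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}\hline
$\varphi$ & exact $\nm{A_1^{-1}}$ & best bound from moduli & $\nu(A_1)$ & $\beta(A_1)$ is at most\\\hline
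$0$ & $3\cdot10^{12}$ & $3\cdot10^{12}$ & $3\cdot10^{12}$ & $3\cdot10^{12}$\\\hline
$10^{-3}$ & $3000.0$ & $3\cdot10^{12}$ & $3002.0$ & $6.9\cdot10^{7}$\\\hline
$\pi/2$ & $2.1213$ & $3\cdot10^{12}$ & $4.1213$ & $9.5\cdot10^{4}$\\\hline
$\pi$ & $1.5000$ & $3\cdot10^{12}$ & $3.5000$ & $8.1\cdot10^{4}$\\\hline
\end{tabular}
\end{center}

For fixed $\varphi\in(0,\pi]$ and $\gamma\to0$, the new bound stays bounded, while every bound based on moduli tends to infinity.

The matrix $A_2$ is dense and SDD, and $\nm{\cm{A_2}^{-1}}=1/s$. With $a=n-2+s$ we have
\[
\nm{A_2^{-1}}=\frac{a+2n-2}{a(a+n)}<\frac2{n-2}.
\]
Every bound based on moduli is therefore too large by a factor greater than $(n-2)/(2s)$. By (\ref{ratioDD}), the corresponding factor for $\beta(A_2)$ is at most $c_n$, whatever the value of $s$.

The constant in $c_n$ and the powers of the logarithm in the operation counts are large, and rounding errors have not been analysed. For small matrices direct inversion remains cheaper, so the advantage in cost is asymptotic.

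\end{document}
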